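# Almost Linear Time Preconditioning for Convection-Diffusion Control Problems with Control or State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set Newton systems are considered for distributed optimal control problems with pointwise bounds on either the control or the state. The discrete state operator is any M-matrix of order $N$ with a bounded stencil and a polynomially bounded scaled inverse. It is diagonally dominant by rows for control bounds and by columns for state bounds. The mass matrix is diagonal and quasi-uniform. A randomized preconditioner with bounded condition number is constructed and applied in $N^{1+o(1)}$ arithmetic operations, uniformly in the active set, the control cost and the Moreau-Yosida parameter. No symmetry, smoothness or mesh geometry is used, so the result covers three-dimensional upwind schemes with discontinuous diffusion and recirculating divergence-free winds. The main tool is an almost linear time algorithm that approximates the hitting probabilities of a nonreversible Markov chain to algebraic accuracy.

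**Key words.** preconditioning, optimal control of PDEs, control and state constraints, convection-diffusion, M-matrices, sparsification

**AMS subject classifications.** 49M15, 65F08, 65N55, 68W20

## 1. Introduction

Building on a preconditioner of Schöberl and Zulehner [20], Herzog and Sachs [10] studied Newton's method for the discrete optimal control problem

$$\text{Minimize}\quad \tfrac12(y-y_d)^\top M_h(y-y_d)+\tfrac\nu2u^\top M_hu\quad\text{s.t.}\quad L_hy=M_hu \tag{1.1}$$

with pointwise bounds on $u$ or $y$. They solved each step by a preconditioned conjugate gradient (pcg) iteration whose cost is proportional to the number $N$ of grid points. Their condition number bounds grow algebraically as $\nu$, or the regularization parameter $\varepsilon$ for the state bounds, tends to zero. Their experiments with upwind convection [10, Example 4.3] show a further loss as the wind speed increases. This leaves the question whether a Newton step can be about as cheap as one solve with $L_h$, uniformly in $\nu$, $\varepsilon$, the active set and the coefficients.

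For monotone discretizations and one kind of constraint, we show that it can, up to a factor $N^{o(1)}$. Each step reduces to a system with a matrix of the form

$$S=LL^\top+D,\qquad D\succeq0\ \text{diagonal}, \tag{1.2}$$

where $L=L_h$ for control bounds and $L=L_h^\top$ for state bounds. The parameters and the active set enter only through $D$.

**Theorem 1.1.** *Let $L$ be a sparse, row diagonally dominant M-matrix with polynomially bounded scaled inverse, in the sense of (1.3) below. Let $D\succeq0$ be any diagonal matrix. A randomized algorithm constructs, in $N^{1+o(1)}$ arithmetic operations, a symmetric linear operator $\widehat S^{-1}$ that can be applied in $N^{1+o(1)}$ operations. With probability at least $1-1/N$, this operator is positive definite and*

$$\kappa(\widehat S^{-1}S)\le 8 .$$

*The operation counts do not depend on $D$.*

We compare this with earlier work. Without inequality constraints, and for $L_h+L_h^\top\succeq0$, Pearson and Wathen [15] obtain a robust preconditioner by approximating $S$ with $(L+D^{1/2})(L+D^{1/2})^\top$. This approximation was carried over to constrained problems in [14, 17]. Porcelli, Simoncini and Tani [17], who were motivated by the convection example in [10], prove the lower eigenvalue bound $1/2$, and uniform upper bounds in special cases. The dependence on the critical parameters is analyzed in function space in [19]. Among recent methods, the constants in [9] depend on the control cost, and a convergence theory for the domain decomposition method in [2] is open. Nested dissection [13] is insensitive to all parameters, but on a three-dimensional grid its factors already have of order $N^{4/3}$ entries. Systems with $L$ itself can be solved in nearly linear time [5, 6, 7]. However, $S$ is in general neither an M-matrix nor diagonally dominant, and several small extensions of these classes are as hard as arbitrary linear systems [11].

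The proof has two ingredients. First, we interpret the error of the factorized approximation through an absorbing Markov chain. We split its hitting probabilities into stages between smaller and smaller sets of nodes, such that no node receives much mass. A multilevel iteration then needs sparse approximations of the stages to algebraic accuracy.

The second ingredient, Theorem 3.5, provides them. For $n$ starting states it reaches accuracy $\eta$ in $N^{o(1)}(N+n\eta^{-2})$ operations. The closest result is due to Li and Schild [12]. It concerns undirected graphs and rests on random spanning trees. Our chains are directed, and we instead use a polarization identity to cancel the nonlinear effects of sparsification.

Section 2 collects known results and gives the reduction to a Markov chain. Section 3 treats hitting probabilities, and Section 4 completes the proof of Theorem 1.1. The Newton systems are discussed in Section 5, and Section 6 concludes.

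**Assumptions.** The matrix $L\in\mathbb R^{N\times N}$ is nonsingular, and there are constants $d_0,c_0$ such that

$$L_{uv}\le0\ \ (u\ne v)\quad\text{and}\quad L\mathbf 1\ge0, \tag{1.3a}$$

$$\text{each row and each column of }L\text{ has at most }d_0\text{ nonzero entries}, \tag{1.3b}$$

$$\|L^{-1}\operatorname{diag}(L)\|_\infty\le N^{c_0}. \tag{1.3c}$$

All implied constants and $o(1)$ terms in Theorem 1.1 depend only on $d_0$ and $c_0$. We count operations on real numbers. We may assume that $N$ is large.

**Notation.** The symbol $\le$ is meant entrywise, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. "With high probability" means that the failure probability is at most $N^{-c}$ for any prescribed constant $c$. Only polynomially many such events occur, so they may be assumed to hold together. We fix

$$t=\lceil \exp((\log N)^{2/3})\rceil,\qquad r=\lceil(\log N)^{1/3}\rceil,\qquad \delta=N^{-2/r}.$$

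Then $t$, $\delta^{-1}$, $2^{O(r^2)}$ and $(\log N)^{O(r)}$ are all $N^{o(1)}$.

## 2. Known Results and Reduction to a Markov Chain

**Theorem 2.1** ([5], with the reductions in [7]). *Let $X\ge0$ have row sums at most one. Suppose that $I-X$ has $m\le N^{O(1)}$ nonzero entries and that $\|(I-X)^{-1}\|\le N^{O(1)}$. For every fixed $c$, a linear operator within $N^{-c}$ of $(I-X)^{-1}$ can be constructed with high probability in $mN^{o(1)}$ operations. This operator and its transpose can be applied at the same cost.*

**Theorem 2.2** ([4]). *In a graph with $n\le N^{O(1)}$ vertices and $m$ edges, one can find with high probability, in $(m+n)N^{o(1)}$ operations, edge-disjoint cycles of length at most $\ell=N^{o(1)}$ which cover all but $nN^{o(1)}$ edges.*

We also use two standard probabilistic facts.

*Sketching.* Multiplication by a scaled Gaussian matrix with $O(\log N)$ columns preserves the squared norms of $N^{O(1)}$ given row vectors within a factor $3/2$, with high probability. As in [21], this estimates the row norms of a matrix from $O(\log N)$ products with it. The additive errors $N^{-c}$ from Theorem 2.1 will be irrelevant in these estimates.

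*Matrix Bernstein inequality* [22]. Let $T_k$ be independent centered random matrices of dimensions $N^{O(1)}$. If $\|T_k\|\le b$, and both $\sum\mathbb E\,T_kT_k^\top$ and $\sum\mathbb E\,T_k^\top T_k$ have norm at most $v$, then with high probability

$$\Big\|\sum T_k\Big\|=O\big(\sqrt{v\log N}+b\log N\big). \tag{2.1}$$

Now set $E=D^{1/2}$, $\Lambda=\operatorname{diag}(L+E)$ and

$$P=I-\Lambda^{-1}(L+E),\qquad q=\Lambda^{-1}E\mathbf 1,\qquad Y=(L+E)^{-1}E .$$

By (1.3a), we have $P\ge0$ and $P\mathbf 1+q\le\mathbf 1$. The vector $y=Yx$ solves

$$y=Py+\operatorname{diag}(q)\,x. \tag{2.2}$$

Consider a walk on $V=\{1,\dots,N\}$ which moves from $u$ to $v$ with probability $P_{uv}$, exits at $u$ with probability $q_u$, and is lost otherwise. Then $Y_{ua}$ is the probability that a walk from $u$ exits at $a$. In particular, $\|Y\|^2\le N$. Comparison of Neumann series gives $0\le(I-P)^{-1}\le L^{-1}\operatorname{diag}(L)$. Hence Theorem 2.1 applies to $P$ and to all its principal submatrices, uniformly in $D$.

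**Lemma 2.3.** *Let $K=I+Y^\top Y$. To prove Theorem 1.1, it suffices to construct a symmetric operator $\mathcal B_0$, with setup and application cost $N^{1+o(1)}$, such that the eigenvalues of $\mathcal B_0K$ lie in $[1/\log N,\,4]$.*

*Proof.* For vectors $a,b$, the ratio of $\|a+b\|^2+\|b\|^2$ to $\|a\|^2+\|b\|^2$ lies between $(3\pm\sqrt5)/2$. Taking $a=L^\top p$ and $b=Ep$ shows that

$$(L+E)(L+E)^\top+E^2=(L+E)(I+YY^\top)(L+E)^\top$$

preconditions $S$ with condition number less than $7$. Its inverse is

$$\Lambda^{-1}\big[(I-P)^{-\top}(I-YK^{-1}Y^\top)(I-P)^{-1}\big]\Lambda^{-1}.$$

The factors in the bracket have norm $N^{O(1)}$, and the smallest eigenvalue of the bracket is at least $N^{-O(1)}$. Replace $(I-P)^{-1}$ and its transpose by the operators of Theorem 2.1, also inside $Y$ and $K$. Replace $K^{-1}$ by $O(\log^2N)$ Richardson steps with preconditioner $\mathcal B_0/5$. The bracket remains symmetric and changes by an arbitrarily small inverse power of $N$. Thus the condition number remains below $8$. □

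## 3. Sparse Approximation of Hitting Probabilities

### 3.1. Networks

A matrix $Q\ge0$ is *doubly substochastic* if its row and column sums are at most one. A square matrix $Q$ is *lazy* if $2Q-I$ is doubly substochastic. We write $U(Q)=I-\frac12(Q+Q^\top)$, and $\lambda(Q)$ for the smallest eigenvalue of $U(Q)$. Note that

$$g^\top U(Q)g=\frac12\sum_{u,v}Q_{uv}(g_u-g_v)^2+\frac12\sum_u\big(2-(Q\mathbf 1)_u-(Q^\top\mathbf 1)_u\big)g_u^2 . \tag{3.1}$$

For doubly substochastic $Q$, this gives an explicit factorization $U(Q)=H^\top H$, where $H$ is as sparse as $I-Q$ up to a constant factor. If $U=U(Q)\succ0$, then $U^{-1/2}(I-Q)U^{-1/2}$ is the identity plus a skew matrix, and so

$$\|U^{1/2}(I-Q)^{-1}U^{1/2}\|\le1. \tag{3.2}$$

**Lemma 3.1.** *If $Q$ is lazy, then $\|Q\|^2\le1-\lambda(Q)$ and $\frac12U(Q)\preceq U(Q^t)\preceq t^2U(Q)$.*

*Proof.* From $\|2Q-I\|\le1$ we get $\|Qg\|^2\le g^\top Qg$. This proves the first claim, and also

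$$g^\top U(Q^t)g\ge\tfrac12(\|g\|^2-\|Q^tg\|^2)\ge\tfrac12(\|g\|^2-\|Qg\|^2)\ge\tfrac12g^\top U(Q)g.$$

Let $\mathcal V$ be a unitary power dilation of the contraction $Q$, which exists by Sz.-Nagy's theorem. Then

$$2g^\top U(Q^t)g=\|g-\mathcal V^tg\|^2\le t^2\|g-\mathcal Vg\|^2=2t^2g^\top U(Q)g.\qquad\square$$

A *network of mass $n$*, where $1\le n\le N$, is a tuple $(Q,A,B,\theta)$ with the following properties. The matrix $Q$ is doubly substochastic of order at most $N$, and $\lambda(Q)>0$, $\theta>0$. Each of the matrices $A,B\ge0$ has at most $2N$ columns, column sums at most one, and total sum at most $n$. Finally,

$$A\mathbf 1\le\theta(I-Q)^\top\mathbf 1,\qquad B\mathbf 1\le\theta(I-Q)\mathbf 1. \tag{3.3}$$

The *transfer matrix* of the network is

$$F(Q)=\theta^{-1}A^\top(I-Q)^{-1}B .$$

Condition (3.3) persists if $Q$ is replaced by a matrix whose row and column sums are no larger. Replacing $(Q,\theta)$ by $(\frac12(I+Q),2\theta)$ makes $Q$ lazy and changes neither (3.3) nor the transfer matrix.

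**Lemma 3.2.** *Let $(Q,A,B,\theta)$ be a network of mass $n$.*

*(a) $F(Q)$ is doubly substochastic with total sum at most $n$.*

*(b) $\theta^{-1}B^\top U(Q)^{-1}B\preceq2\operatorname{diag}(B^\top\mathbf 1)$, and the same holds for $A$.*

*(c) Let $Q$ be lazy, $\bar Q=\frac1t\sum_{0\le k<t}Q^k$ and $f(Q)=\frac1t\sum_{0\le i<k<t}Q^i$. Then $(Q^t,\bar Q^\top A,\bar QB,\theta/t)$ is a network of mass $n$ with transfer matrix $F(Q)-\theta^{-1}A^\top f(Q)B$.*

*Proof.* (a) Since $(I-Q)^{-1}\ge0$, (3.3) gives $F\mathbf 1\le A^\top\mathbf 1$ and $F^\top\mathbf 1\le B^\top\mathbf 1$.

(b) By the Cauchy-Schwarz inequality, (3.3) and (3.1),

$$(g^\top Bx)^2\le\sum_u(B\mathbf 1)_ug_u^2\sum_a(B^\top\mathbf 1)_ax_a^2\le2\theta\,g^\top U(Q)g\sum_a(B^\top\mathbf 1)_ax_a^2 .$$

The argument for $A$ is the same.

(c) We have $I-Q^t=t\bar Q(I-Q)$, which yields (3.3) for the new tuple. The column sums of $A$ and $B$ do not increase, because $\bar Q$ is doubly substochastic. Lemma 3.1 gives $\lambda(Q^t)>0$. Finally, $f(Q)(I-Q)=I-\bar Q$, so that

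$$(I-Q)^{-1}=f(Q)+t\,\bar Q(I-Q^t)^{-1}\bar Q.\qquad\square$$

### 3.2. Sparsification of a Power

We shall iterate Lemma 3.2(c), in the manner of the squaring solvers [16, 6]. This requires a sparse substitute for $Q^t$. We obtain it by random changes along short cycles, as in [4, 1], while protecting the entries that matter for a given test matrix $G$.

**Lemma 3.3.** *Let $Q$ be lazy, of order at most $N$, with $m$ nonzero entries and $\lambda(Q)\ge N^{-O(1)}$. Set $U=U(Q^t)$. Let $G$ have $N^{O(1)}$ columns and satisfy $G^\top UG\preceq I$ and $\operatorname{tr}G^\top UG\le n\le N$. Let $N^{-2}\le\eta\le1$. Using $O(\log N)$ products with $G$ and $N^{o(1)}(N+m+n\eta^{-2})$ further operations, one can compute with high probability a matrix $X$ such that*

$$X\ge0,\qquad X\mathbf 1\le Q^t\mathbf 1,\qquad X^\top\mathbf 1\le (Q^t)^\top\mathbf 1,\qquad\|U^{-1/2}(X-Q^t)U^{-1/2}\|\le\delta, \tag{3.4}$$

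$$\|G^\top(X-Q^t)G\|\le\eta. \tag{3.5}$$

*The matrix $X$ has at most $N^{o(1)}(N+n\eta^{-2})$ nonzero entries, independently of $m$.*

*Proof.* Write $U(Q)=H^\top H$ and put $G_0=t^{-1}U(Q)^{-1}H^\top$. By Lemma 3.1,

$$G_0^\top UG_0\preceq I,\qquad \operatorname{tr}G_0^\top UG_0\le N,\qquad U^{-1}\preceq2t^2G_0G_0^\top.$$

The norm bound in (3.4) therefore follows from (3.5) for $G_0$ with tolerance $\delta/(2t^2)$. We treat $G$ and $G_0$ simultaneously and write out the estimates for $G$.

*Factorization.* Replace each row of $Q$ by a binary decision tree. This writes $Q^t$ as a product of $k=O(t\log N)$ nonnegative matrices of dimensions $O(m)$, each with at most two nonzero entries per row. Let $h_i$ be the vector of row sums of the product of all factors after the $i$th, with $h_k=\mathbf 1$. Delete the intermediate states where $h_i$ vanishes. Multiply the $i$th factor by $\operatorname{diag}(h_{i-1})^{-1}$ on the left and by $\operatorname{diag}(h_i)$ on the right. We obtain

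$$Q^t=\operatorname{diag}(Q^t\mathbf 1)\,R_1\cdots R_k,\qquad R_i\ge0,\quad R_i\mathbf 1=\mathbf 1.$$

We maintain $X=CR$, where $C\ge0$ is stored explicitly and $R$ is the product of the remaining factors. Initially $C=\operatorname{diag}(Q^t\mathbf 1)$. Absorbing the next factor into $C$ leaves $X$ unchanged and at most doubles the number $z$ of nonzero entries of $C$. After each absorption we perform the rounds described below until

$$z\le\omega\,(n_C+n\eta^{-2}+Nt^4\delta^{-2}). \tag{3.6}$$

Here $n_C$ is the number of rows and columns of $C$, and $\omega=N^{o(1)}$ is chosen at the end. The rounds do not increase any row or column sum of $C$, and hence of $X$.

*Scores.* For a position $e=(u,v)$ in $C$, put $\nabla_eg=g_u-(Rg)_v$. As long as (3.4) holds, Jensen's inequality and (3.1) give

$$\sum_eC_e(\nabla_eg)^2\le\sum_{u,w}X_{uw}(g_u-g_w)^2\le2g^\top U(X)g\le4g^\top Ug. \tag{3.7}$$

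Thus the scores $C_e\|\nabla_eG\|^2$ sum to at most $4n$. The row vectors $\nabla_eG$ do not depend on the random choices, so a single sketch of $G$ estimates all scores in all rounds.

*One round.* Delete all entries below $N^{-c}$. Since $\|G\|,\|G_0\|\le N^{O(1)}$, the resulting errors are negligible for a large constant $c$. If (3.6) still fails, set aside the $\lfloor z/4\rfloor$ entries with the largest estimated scores for $G$, and do the same for $G_0$. The other entries have scores $O(n/z)$ and $O(N/z)$, respectively.

Sort these entries into $O(\log N)$ classes, within each of which the values differ by at most a factor of two. Regard each class as a bipartite graph on the rows and columns of $C$, and apply Theorem 2.2. If $\omega$ is large enough, this yields at least $z/(4\ell)$ disjoint cycles.

For a cycle $\gamma$, let $\mu$ be its smallest entry. Let $\Delta_\gamma$ carry the values $+\mu$ and $-\mu$ alternately along $\gamma$. Add $\pm\Delta_\gamma$ to $C$, with independent fair signs. This preserves nonnegativity and all row and column sums. Each cycle loses an entry with probability at least $1/2$. With high probability, $z$ therefore decreases by at least $z/(16\ell)$. Consequently there are $O(k\ell\log N)=N^{o(1)}$ rounds in total.

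*Error of one round.* Let $\mathcal E_\gamma(g)=\sum_{e\in\gamma}C_e(\nabla_eg)^2$. The values $g_u$ and $(Rg)_v$ at the vertices of $\gamma$ differ from one another by at most $(\ell\,\mathcal E_\gamma(g)/\mu)^{1/2}$. Since $\Delta_\gamma$ annihilates constants on both sides,

$$|g^\top\Delta_\gamma Rg'|\le\ell^2\,\mathcal E_\gamma(g)^{1/2}\mathcal E_\gamma(g')^{1/2}.$$

Let $E_\gamma$ be the matrix of the form $x\mapsto\mathcal E_\gamma(Gx)$, and let $T_\gamma=G^\top\Delta_\gamma RG$. Then $T_\gamma=\ell^2E_\gamma^{1/2}O_\gamma E_\gamma^{1/2}$ with a contraction $O_\gamma$. Hence $T_\gamma T_\gamma^\top$ and $T_\gamma^\top T_\gamma$ are both $\preceq\ell^4\|E_\gamma\|E_\gamma$. The bound on the scores gives $\|E_\gamma\|=O(\ell n/z)$, and (3.7) gives $\sum_\gamma E_\gamma\preceq4I$. By (2.1), with $b\le\sqrt v$, the round changes $G^\top XG$ by

$$O\big(\ell^{5/2}(n/z)^{1/2}\log N\big)=O\big(\ell^{5/2}\omega^{-1/2}\log N\big)\,\eta .$$

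The same estimate holds for $G_0$ with its tolerance. Choose $\omega=N^{o(1)}$ so large that the errors of all rounds add up to less than half of each tolerance. Then (3.4) and (3.5) hold throughout, by induction. We always have $n_C=O(N+m)$, and $n_C\le2N$ after the last absorption. The bounds on work and sparsity follow from (3.6). □

### 3.3. Polarization

Lemma 3.3 can make the first order change of a transfer matrix as small as $\eta$. The second order change may still be of size $\delta^2=N^{-o(1)}$, which is too large for our purpose. We cancel it, together with the higher orders, by combining $r$ sparsifiers. For $\emptyset\ne\sigma\subseteq\{1,\dots,r\}$, put

$$X_\sigma=\frac1{|\sigma|}\sum_{i\in\sigma}X_i,\qquad c_\sigma=(-1)^{r-|\sigma|}\frac{|\sigma|^r}{r!}.$$

Then $\sum_\sigma|c_\sigma|\le\Gamma:=(2e)^r$. These are the coefficients of the classical polar form of a polynomial, see [18]. Their use here resembles jackknife bias correction.

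**Lemma 3.4.** *Let $Q$ be as in Lemma 3.3, and let $(Q^t,A,B,\theta)$ be a network of mass $n$. Let $N^{-3/2}\le\eta\le1$. Using $N^{o(1)}$ products with $A$ and $B$ and $N^{o(1)}(N+m+n\eta^{-2})$ further operations, one can compute with high probability matrices $X_1,\dots,X_r$ which satisfy (3.4), have $N^{o(1)}(N+n\eta^{-2})$ nonzero entries, and obey*

$$\Big\|F(Q^t)-\sum_\sigma c_\sigma F(X_\sigma)\Big\|\le\eta .$$

*Proof.* With $U=U(Q^t)$, define

$$\hat Z=U^{1/2}(I-Q^t)^{-1}U^{1/2},\qquad\hat\Delta=U^{-1/2}(X-Q^t)U^{-1/2},$$

as well as $\hat A=(\theta U)^{-1/2}A$ and $\hat B=(\theta U)^{-1/2}B$. By (3.2) and Lemma 3.2(b), $\|\hat Z\|\le1$ and $\|\hat A\|,\|\hat B\|\le\sqrt2$. On the convex set defined by (3.4), we have

$$F(X)=\hat A^\top\sum_{k\ge0}(\hat Z\hat\Delta)^k\hat Z\hat B .$$

Let $\Phi(X)$ be the sum of the terms with $k\le r$. If $X$ and $X'$ satisfy (3.4), then both $(F-\Phi)(X)$ and the derivative $(F-\Phi)'(X)[X'-Q^t]$ have norm at most

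$$2\sum_{k>r}k\delta^k\le\delta^r=N^{-2}. \tag{3.8}$$

Apply the polarization formula to the homogeneous polynomial $(s,X)\mapsto s^r\Phi(X/s)$ at the points $(1,X_i)$. It shows that

$$\Psi(X_1,\dots,X_r)=\sum_\sigma c_\sigma\Phi(X_\sigma)$$

is affine in each argument, and that $\Psi(X,\dots,X)=\Phi(X)$.

Start with all arguments equal to $Q^t$, where $\Psi=F(Q^t)$. We replace the arguments one at a time. Let $X_\sigma^{\rm old}$ denote the averages before step $i$. Since $\Psi$ is affine in its $i$th argument, step $i$ changes it by exactly

$$\sum_{\sigma\ni i}\frac{c_\sigma}{|\sigma|}\,\Phi'(X_\sigma^{\rm old})[X_i-Q^t]. \tag{3.9}$$

Moreover, $F'(X_\sigma^{\rm old})[\Delta]=A_\sigma^\top\Delta B_\sigma$, where

$$A_\sigma=\theta^{-1/2}(I-X_\sigma^{\rm old})^{-\top}A,\qquad B_\sigma=\theta^{-1/2}(I-X_\sigma^{\rm old})^{-1}B .$$

These matrices are determined before $X_i$ is chosen. The Neumann series gives $\|U^{1/2}(I-X^{\rm old}_\sigma)^{-1}U^{1/2}\|\le2$. By Lemma 3.2(b), therefore, $B_\sigma^\top UB_\sigma\preceq8\operatorname{diag}(B^\top\mathbf 1)$, and likewise for $A_\sigma$.

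Place the $2^r$ matrices $A_\sigma,B_\sigma$ with $\sigma\ni i$ side by side, and divide by $2^{(r+3)/2}$. The result is an admissible test matrix $G$ for Lemma 3.3. Let $X_i$ be the output of that lemma with tolerance $\eta'=\eta/(2^{r+4}r\Gamma)$. By (3.5) and (3.8), the norm of (3.9) is at most $\Gamma(2^{r+3}\eta'+N^{-2})$. Summing over $i$ and replacing $\Phi$ by $F$ once more, we obtain the total error $\eta/2+(r+1)\Gamma N^{-2}\le\eta$.

It remains to explain the products with $G$. We have $X_\sigma^{\rm old}=X'+\alpha Q^t$, where $X'\ge0$ is sparse with row sums at most $1-\alpha$. The equation $(I-X_\sigma^{\rm old})g_0=b$ is equivalent to

$$g_0-X'g_0-\alpha Qg_1=b,\qquad g_k-Qg_{k+1}=0\quad(1\le k<t),$$

with $g_t=g_0$. This sparse system has a polynomially bounded inverse, so Theorem 2.1 applies. The transposed equation is treated in the same way. □

### 3.4. The Approximation Theorem

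**Theorem 3.5.** *Let $(Q,A,B,\theta)$ be a network of mass $n$ with $\lambda(Q)\ge N^{-O(1)}$, given by $m$ nonzero entries in all. Let $N^{-1}\le\eta\le1$. In $N^{o(1)}(N+m+n\eta^{-2})$ operations, one can compute a matrix $\widetilde F$ with $N^{o(1)}n\eta^{-2}$ nonzero entries such that, with high probability,*

$$\|\widetilde F-F(Q)\|\le\eta.$$

*Proof.* We build a tree of networks, making each one lazy when it is created. The root is the given network. The local tolerance $\eta'$ will be fixed below.

Suppose first that a node has $\lambda(Q)\ge1/8$. Then it is a leaf, and we set $F_0=\theta^{-1}A^\top\sum_{0\le k<t}Q^kB$. The bounds on row and column sums give $\|A\|^2,\|B\|^2\le\theta$. By Lemma 3.1, $\|F(Q)-F_0\|=O((7/8)^{t/2})$, which is smaller than any inverse power of $N$.

Otherwise we set $F_0=\theta^{-1}A^\top f(Q)B$ and apply Lemma 3.4 to the network from Lemma 3.2(c). Up to the error $\eta'$, the transfer matrix of the node equals $F_0$ plus the combination, with coefficients $c_\sigma$, of the transfer matrices of its children

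$$\big(\tfrac12(I+X_\sigma),\ \bar Q^\top A,\ \bar QB,\ 2\theta/t\big).$$

These are networks of mass $n$ by (3.4). Lemma 3.1 and (3.4) give

$$\lambda\big(\tfrac12(I+X_\sigma)\big)\ge\tfrac14\lambda(Q^t)\ge\tfrac14\big(1-e^{-t\lambda(Q)/2}\big)\ge\min\{t\lambda(Q)/16,\ 1/8\}.$$

The tree therefore has depth $O(\log N/\log t)=O(r)$ and $2^{O(r^2)}=N^{o(1)}$ nodes.

Define the weight of a node as the product of the coefficients $c_\sigma$ leading to it. The absolute weights sum to at most $w=\Gamma^{O(r)}=N^{o(1)}$. We take $\eta'=\eta/(2w)$. Then the weighted sum of all matrices $F_0$ is within $\eta/2$ of the transfer matrix at the root. The sparsity bound in Lemma 3.4 does not depend on $m$, so it does not deteriorate along the tree. The matrices $A$ and $B$ are kept as products of $O(r)$ factors. Building the tree thus costs no more than claimed.

At every node, $0\le F_0\le F(Q)$. By Lemma 3.2(a), $F_0$ is doubly substochastic, with total sum $n_0\le n$. Expanding the polynomial factors by Horner's scheme represents $F_0$ as the matrix of path weights in a layered graph with $O(rt)$ layers and nonnegative edge weights. One backward pass computes the total weight of the paths leaving each vertex. After that, a position $(i,a)$ can be drawn with probability $(F_0)_{ia}/n_0$ in $O(rt\log N)$ operations.

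The average of $k$ independent samples $n_0e_ie_a^\top$ has mean $F_0$. Inequality (2.1) applies with $v\le n/k$ and $b\le2n/k$. Hence $k=O(n\eta'^{-2}\log N)$ samples approximate $F_0$ within $\eta'$. We let $\widetilde F$ be the weighted sum of these averages. □

## 4. The Multilevel Preconditioner

### 4.1. Coarse Sets

We return to the walk of Section 2. For $Z,Z'\subseteq V$, start it in $Z$ and stop it as soon as it is in $Z'$, possibly at time zero. Let $T$ be the matrix of outcome probabilities. It has a row for each start in $Z$, a column for each stop in $Z'$, and a column for each exit in $V$. Its row sums are at most one. Solving (2.2) on $V\setminus Z'$ gives

$$y_Z=T\begin{pmatrix}y_{Z'}\\x\end{pmatrix}\qquad\text{for }y=Yx. \tag{4.1}$$

The next lemma is where the bound on the column counts in (1.3b) is needed. It uses the observation, familiar from [8], that randomly placed stopping nodes shorten a walk.

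**Lemma 4.1.** *Given $Z\subseteq V$, one can find with high probability, in $N^{1+o(1)}$ operations, a set $Z'$ with $|Z'|=O(|Z|\log N/t)$ such that all column sums of $T$ are at most $t$.*

*Proof.* If $|Z|\le t$, take $Z'=\emptyset$. Otherwise put $\tau=t/(8d_0)$. For $v\notin Z'$, define the load $\phi_v$ as the sum, over all starts in $Z$, of the probability that the stopped walk visits $v$. Loads do not increase when $Z'$ grows.

We first show how to estimate the loads. Let $P^\circ$ be the restriction of $P$ to $V\setminus Z'$, and let $G^\circ=(I-P^\circ)^{-1}$. By the Markov property,

$$\phi_v=\sum_{u\in Z\setminus Z'}G^\circ_{uv}\big/G^\circ_{vv}.$$

One solve gives all numerators. A second solve gives an approximation $\pi>0$ of $(G^\circ)^\top\mathbf 1$. Then $\mathcal L=\operatorname{diag}(\pi)(I-P^\circ)$ has nonnegative row and column sums. As in (3.1), its symmetric part equals $H^\top H$ with a sparse $H$, and

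$$G^\circ_{vv}=\pi_v(\mathcal L^{-1})_{vv}=\pi_v\|H\mathcal L^{-1}e_v\|^2 .$$

By sketching, we can therefore mark nodes so that every node with $\phi_v>4\tau$ is marked and no node with $\phi_v\le\tau$ is marked.

Start with $Z'=\emptyset$ and $W_0=V$. In round $i=0,\dots,\lceil\log_2N\rceil$, add each node of $W_i$ to $Z'$ independently with probability $p_i=\min\{1,2^i/N\}$. Let $W_{i+1}$ consist of those nodes of $W_i\setminus Z'$ which are marked for the new loads.

Fix a trajectory. Its $k$th distinct node in $W_i$ can contribute to a load only if none of the first $k$ such nodes was selected. Since $\sum_{k\ge1}(1-p_i)^k\le1/p_i$, the expected sum of the loads on $W_i\setminus Z'$ is at most $|Z|/p_i$. By Markov's inequality, with probability at least $1/5$ the round adds at most $4p_i|W_i|$ nodes and yields

$$|W_{i+1}|\le\frac{2|Z|}{\tau p_i}.$$

We redo the round until both conditions hold, which takes $O(\log N)$ trials with high probability. Round $0$ then adds at most four nodes, and every later round adds at most $16|Z|/\tau$. This proves the bound on $|Z'|$.

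The last round has $p_i=1$, so every node outside $Z'$ ends with load at most $4\tau$. This bounds the column sums for the exits. A walk that stops at $v\in Z'$ either starts there or arrives from one of at most $d_0$ nodes outside $Z'$. The corresponding column sum is at most $1+4d_0\tau\le t$. □

**Lemma 4.2.** *Let $T$ be as in Lemma 4.1, with $n=|Z|\ge1$, and let $N^{-3/4}\le\eta\le1$. In $N^{o(1)}(N+n\eta^{-2})$ operations, one can compute $\widetilde T$ with $N^{o(1)}n\eta^{-2}$ nonzero entries such that $\|\widetilde T-T\|\le\eta$ with high probability.*

*Proof.* The rows belonging to $Z\cap Z'$ are unit vectors and are kept exactly. The other rows form the matrix $A^\top(I-P^\circ)^{-1}B^\circ$. Here $A$ selects the starts, and $B^\circ$ contains the one-step probabilities of stopping or exiting. Thus $B^\circ\mathbf 1\le(I-P^\circ)\mathbf 1$.

By Theorem 2.1 we can compute a vector $\pi$ for which all entries of $(I-P^\circ)^\top\pi-A\mathbf 1$ lie in $[1/(2N),2/N]$. In particular, $0<\pi\le N^{O(1)}$. Set

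$$\theta=2\max_v\pi_v,\qquad Q=I-\theta^{-1}\operatorname{diag}(\pi)(I-P^\circ),\qquad B=\frac{\operatorname{diag}(\pi)B^\circ}{t+2}.$$

Then $Q$ is doubly substochastic and (3.3) holds. By (3.1), $\lambda(Q)\ge1/(4N\theta)$. The row vector $\pi^\top B^\circ$ is the outcome distribution for the initial mass $A\mathbf 1$ plus an additional mass of at most two. Its entries are thus at most $t+2$, and their sum is at most $n+2$. Hence $(Q,A,B,\theta)$ is a network of mass $n$, and the required matrix is $(t+2)F(Q)$. Apply Theorem 3.5 with tolerance $\eta/(t+2)$. □

### 4.2. Proof of Theorem 1.1

Starting from $Z_0=V$, Lemma 4.1 produces sets $Z_0,Z_1,\dots,Z_J=\emptyset$ with

$$J=O(r),\qquad|Z_i|\le N\big(O(\log N)/t\big)^i\le N^{1+o(1)}t^{-i}.$$

Let $T_i$ be the outcome matrix for the pair $(Z_i,Z_{i+1})$. Its row and column sums give $\|T_i\|^2\le t$. Write $y_i=(Yx)_{Z_i}$, and define matrices $K_j$ by

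$$x^\top K_jx=\|x\|^2+\sum_{j\le i<J}\|y_i\|^2 .$$

Each $y_i$ is a subvector of $y_0$, and $y_i=T_i(y_{i+1},x)$ by (4.1). Therefore

$$K\preceq K_0\preceq JK,\qquad K_{j+1}\preceq K_j\preceq(1+t)K_{j+1},\qquad K_J=I. \tag{4.2}$$

*Sparse level matrices.* For $j\le i<J$, use Lemma 4.2 to approximate $T_i$ by $\widetilde T_{ij}$ with tolerance

$$\eta_{ij}=\frac{(2\sqrt t)^{\,j-i}}{2J^2}.$$

The smaller size of the later sets compensates for their higher accuracy:

$$|Z_i|\,\eta_{ij}^{-2}\le N^{1+o(1)}t^{-j}. \tag{4.3}$$

In particular, $\eta_{ij}\ge N^{-3/4}$, and all approximations together cost $N^{1+o(1)}$ operations.

Fix $j$. Define $\tilde y_i=\widetilde T_{ij}(\tilde y_{i+1},x)$ for $i=J-1,\dots,j$, and define $\widetilde K_j$ like $K_j$, with $\tilde y_i$ in place of $y_i$. Since $\|\widetilde T_{ij}\|\le2\sqrt t$,

$$\|\tilde y_i-y_i\|\le2\sqrt t\,\|\tilde y_{i+1}-y_{i+1}\|+\eta_{ij}\|x\|_{K_j}.$$

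It follows that $\|\tilde y_i-y_i\|\le\|x\|_{K_j}/(2J)$ for all $i\ge j$. Hence $\frac14K_j\preceq\widetilde K_j\preceq\frac94K_j$, and (4.2) gives

$$\tfrac19\widetilde K_{j+1}\preceq\widetilde K_j\preceq9(1+t)\widetilde K_{j+1}. \tag{4.4}$$

Let $V_j$ be the set of coordinates of $x$ that occur in some $\widetilde T_{ik}$ with $k\ge j$. These sets decrease with $j$, and $\widetilde K_j$ is the identity outside $V_j$. A product with $\widetilde K_j$ on $V_j$ consists of the recursion for the $\tilde y_i$ and its transpose. By (4.3), both the cost of this product and $|V_j|$ are at most $N^{1+o(1)}t^{-j}$.

*The cycle.* We use a recursive polynomial iteration, as in [3]. Put $\mathcal B_J=I$, and suppose that

$$\tfrac12\widetilde K_{j+1}^{-1}\preceq\mathcal B_{j+1}\preceq\widetilde K_{j+1}^{-1}. \tag{4.5}$$

Outside $V_j$, let $\mathcal B_j$ be the identity. On $V_j$, let it consist of $162(1+t)$ Richardson steps for $\widetilde K_j$, started from zero, with preconditioner $\mathcal B_{j+1}/(9(1+t))$. By (4.4), the preconditioned eigenvalues lie in $[1/(162(1+t)),1]$. Thus $\mathcal B_j$ is symmetric and satisfies (4.5) with $j$ in place of $j+1$.

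One application of $\mathcal B_0$ costs at most

$$\sum_{j<J}\big(162(1+t)\big)^{j+1}N^{1+o(1)}t^{-j}=N^{1+o(1)}$$

operations. The eigenvalues of $\mathcal B_0K$ lie in $[2/(9J),4]$. Lemma 2.3 completes the proof. □

## 5. Application to Newton Systems

In this section, $M_h$ is a positive diagonal matrix whose entries differ by at most a fixed factor. We write $\mathcal A$ and $\mathcal I$ for the active and inactive sets, and $\chi_{\mathcal A}$, $\chi_{\mathcal I}$ for their diagonal indicator matrices.

### 5.1. Control Constraints

A semismooth Newton step solves (1.1) with $u$ fixed at the relevant bound $\bar u$ on $\mathcal A$, see [10, Section 3.1]. In terms of the adjoint state $p$, its solution is $y=y_d-M_h^{-1}L_h^\top p$ and $u=\chi_{\mathcal A}\bar u+\nu^{-1}\chi_{\mathcal I}p$, where

$$\big(L_hM_h^{-1}L_h^\top+\nu^{-1}M_h\chi_{\mathcal I}\big)p=L_hy_d-M_h\chi_{\mathcal A}\bar u. \tag{5.1}$$

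The squared energy norm of an error in $p$ equals $\|e_y\|_{M_h}^2+\nu\|e_u\|_{M_h}^2$, where $e_y$ and $e_u$ are the resulting errors in the state and the control.

**Corollary 5.1.** *Let $L_h$ satisfy (1.3). For every $\nu>0$, every active set and every $\eta\in(0,1/2]$, the energy error in (5.1) can be reduced by the factor $\eta$ in $N^{1+o(1)}\log(1/\eta)$ operations, including setup, with probability at least $1-1/N$.*

*Proof.* Replacing $M_h^{-1}$ by a multiple of the identity shows that the matrix is spectrally equivalent to a multiple of (1.2). By Theorem 1.1, the pcg method needs $O(\log(1/\eta))$ iterations. □

### 5.2. State Constraints

With a Moreau-Yosida penalty [10, Section 3.3] and relevant bound $\bar y$, elimination of $u=M_h^{-1}L_hy$ and $p=\nu u$ gives

$$\big(S_0+\varepsilon^{-1}M_h\chi_{\mathcal A}\big)y=M_hy_d+\varepsilon^{-1}M_h\chi_{\mathcal A}\bar y,\qquad S_0=\nu L_h^\top M_h^{-1}L_h+M_h. \tag{5.2}$$

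Without regularization ($\varepsilon=0$), the vector $y_{\mathcal A}$ is prescribed, and the step is a system with the principal submatrix $(S_0)_{\mathcal I\mathcal I}$.

**Corollary 5.2.** *Let $L_h^\top$ satisfy (1.3). Then the conclusion of Corollary 5.1 holds for the state-constrained step, uniformly in $\nu>0$, $\varepsilon\ge0$ and the active set.*

*Proof.* For $\varepsilon>0$, argue as before with $L=L_h^\top$. For $\varepsilon=0$, choose $\rho\ge\|S_0\|$ and put $S_1=S_0+\rho\chi_{\mathcal A}$. Since $(S_1)_{\mathcal A\mathcal A}\succeq2(S_0)_{\mathcal A\mathcal A}$, the Schur complement of $S_1$ on $\mathcal I$ lies between $\frac12(S_0)_{\mathcal I\mathcal I}$ and $(S_0)_{\mathcal I\mathcal I}$. Its inverse is $(S_1^{-1})_{\mathcal I\mathcal I}$. Hence the corresponding block of the operator from Theorem 1.1 for $S_1$ preconditions $(S_0)_{\mathcal I\mathcal I}$ with bounded condition number. □

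**Remark 5.3.** Since $D$ is arbitrary, both corollaries cover the Newton matrices of interior point methods. Corollary 5.1 also covers controls acting on a subdomain and the sparsity term of [10, Remark 3.2]. Corollary 5.2 also covers observation on a subdomain.

### 5.3. Admissible State Equations

Consider first order upwind differences on a uniform grid in a box, with Dirichlet conditions and a scalar diffusion coefficient $a>0$. The scheme for $-\operatorname{div}(a\nabla y)+\beta\cdot\nabla y$ satisfies (1.3a) and (1.3b). For the conservative form with $\operatorname{div}(\beta y)$, the transposed matrix does.

If the wind is discretely divergence-free, both statements hold, and the symmetric part of $L_h$ dominates the diffusion matrix. Then (1.3c) holds for $L_h$ and $L_h^\top$ whenever $\max a/\min a$ and $\|\beta\|_\infty/\min a$ are bounded by a fixed power of $1/h$. Neither $a$ nor $\beta$ needs any regularity, and closed streamlines are allowed.

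For constant coefficients, as in [10, Example 4.3], no restriction on $|\beta|$ is needed. The left side of (1.3c) is the largest expected number of steps before the associated walk leaves the grid. In dimension $d$, one coordinate changes with probability at least $1/d$ in each step. The gambler's ruin estimate then gives $O(h^{-2})$ steps, whatever the drift.

## 6. Concluding Remarks

**Summary and Conclusions.** Under the assumptions of Section 5, a Newton step for a control-constrained or state-constrained problem can be solved in $N^{1+o(1)}$ operations per digit. The exponent is optimal. The bound is uniform in the control cost, the penalty parameter and the active set. It permits polynomially large contrast and Péclet number in any fixed space dimension.

**Outlook.** The result is asymptotic. The factor $N^{o(1)}$ in our construction is large, rounding errors have not been analyzed, and no implementation is reported. We do not bound the number of Newton steps. Mixed constraints, simultaneous control and state bounds, and strongly graded meshes lead to nonuniform weights in $\|Yx\|^2$. The first comparison in (4.2) is then no longer uniform, and these cases are not covered. Neither are stabilizations that destroy the M-matrix property.

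## References

[1] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. In *Proc. FOCS*, 2023.

[2] H. Antil, K. L. A. Kirk, and U. Rakhimov. A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

[3] O. Axelsson and P. S. Vassilevski. Algebraic multilevel preconditioning methods I. *Numer. Math.*, 56:157–177, 1989.

[4] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In *Proc. FOCS*, 2018.

[5] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *Proc. FOCS*, 2018.

[6] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In *Proc. STOC*, 2017.

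[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In *Proc. FOCS*, 2016.

[8] D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In *Proc. STOC*, 2019.

[9] N. Haaf and R. Herzog. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678, 2026.

[10] R. Herzog and E. Sachs. Preconditioned conjugate gradient method for optimal control problems with control and state constraints. *SIAM J. Matrix Anal. Appl.*, 31:2291–2317, 2010.

[11] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *Proc. FOCS*, 2017.

[12] H. Li and A. Schild. Spectral subspace sparsification. In *Proc. FOCS*, 2018.

[13] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16:346–358, 1979.

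[14] J. W. Pearson, M. Stoll, and A. J. Wathen. Preconditioners for state-constrained optimal control problems with Moreau-Yosida penalty function. *Numer. Linear Algebra Appl.*, 21:81–97, 2014.

[15] J. W. Pearson and A. J. Wathen. Fast iterative solvers for convection-diffusion control problems. *Electron. Trans. Numer. Anal.*, 40:294–310, 2013.

[16] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In *Proc. STOC*, 2014.

[17] M. Porcelli, V. Simoncini, and M. Tani. Preconditioning of active-set Newton methods for PDE-constrained optimal control problems. *SIAM J. Sci. Comput.*, 37:S472–S502, 2015.

[18] L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design*, 6:323–358, 1989.

[19] A. Schiela and S. Ulbrich. Operator preconditioning for a class of inequality constrained optimal control problems. *SIAM J. Optim.*, 24:435–466, 2014.

[20] J. Schöberl and W. Zulehner. Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.*, 29:752–773, 2007.

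[21] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40:1913–1926, 2011.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
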